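# Exact Minimax Risk for Additive Components with Missing Response at Random: From the Marginal to the Joint Propensity

Claude

*Autonomous unpublished manuscript*

**Abstract** Wu, Zhang and Li fit an additive model with missing responses by imputing along one covariate at a time, and state the rate $n^{-r/(2r+1)}$. We find the best constant at this rate, both under additivity and when interactions may be present. The dimension is fixed, the errors are Gaussian, and the covariate density and response probability are continuous and positive. Let $\kappa$ be the ratio of the squared Sobolev radii of the interaction and of the component. The minimax risk is asymptotically Pinsker's, with an explicit coefficient $\mathcal D(\kappa)$. It equals the coefficient given by the marginal propensity at $\kappa=0$, and that of inverse weighting by the joint propensity exactly when $\kappa\ge\kappa^*$, for an explicit finite $\kappa^*$. If the covariate density is known and the response model is logistic with parameter in a known compact convex set, one estimator attains all these bounds and removes null components. Spline fitting with marginal imputation misses the additive bound, by a factor that is unbounded over logistic mechanisms with response rate one half.

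**Keywords:** Additive model, missing data, marginal imputation, minimax lower bound, Pinsker constant, variable selection.

## 1 Introduction

Consider the regression model

$$Y=m(\boldsymbol X)+\varepsilon,\qquad m(\boldsymbol x)=\mu+\sum_{l=1}^p m_l(x_l)+g(\boldsymbol x),\tag{1}$$

where $\boldsymbol X$ has density $f$ on $[0,1]^p$, $p\ge2$ is fixed, and $\varepsilon\sim N(0,\sigma^2)$. We put $\mu=\int m$ and $m_l=\int m\,d\boldsymbol x_{-l}-\mu$, so that $g$ collects the interactions. The additive model is the case $g=0$. We observe $n$ independent copies of $(\boldsymbol X,R,RY)$, where the response indicator satisfies

$$\mathbb P(R=1\mid \boldsymbol X,Y)=\pi(\boldsymbol X).\tag{2}$$

Both $f$ and $\pi(\cdot)$ are continuous and positive. Write $q=f\pi(\cdot)$ and $\pi_l(x)=\mathbb P(R=1\mid X_l=x)$. The letter $\pi$ without an argument or subscript denotes the usual number.

Wu, Zhang and Li [1] treated the case $g=0$ with a logistic response model. To avoid smoothing in $p$ variables, they imputed the spline estimating function by one-dimensional smoothers. They either averaged over the covariates (MI) or used the covariate most correlated with the response (MRI), and then selected variables by the method of Ueki [2]. Their rate cannot be improved, but their construction raises a finer question. Imputation reweights the complete cases. Joint imputation aims at the weight $1/\pi(\boldsymbol x)$, while marginal imputation uses only the $1/\pi_l(x_l)$. When does the marginal propensity determine the attainable accuracy, and when must one pay for the joint propensity?

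Exact minimax constants go back to Pinsker [3], and to Golubev and Nussbaum [4] for nonuniform designs. Efromovich [5] obtained the constant for one covariate and missing responses. Horowitz, Klemelä and Mammen [6] showed that an additive component can be estimated as well as if the others were known. The closest work is Efromovich [7], whose constant for a noise level depending on auxiliary covariates has the form of our coefficient at $\kappa=0$; see also the optimal weights of Fan, Härdle and Mammen [8]. These efficiency results exclude interactions with the covariate of interest. Marginal integration (Linton and Nielsen [9]) and its doubly robust form (Kennedy et al. [10]) allow interactions, at the price of a variance involving $1/q$. For a single linear functional, the trade-off between bias and variance was solved by Donoho [11], and Kwon and Sun [12] used ridge-type weights when effect heterogeneity is bounded. We know of no earlier exact constant for a whole component under bounded interactions.

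We obtain that constant. It shows that a small interaction has a disproportionate cost, of order $\kappa^{1/(2r+1)}$, whenever $q$ depends on the other covariates. It also shows that the cost stops growing at a finite $\kappa^*$, which does not depend on the smoothness. The optimal weights are proportional to $1/(q+\text{ridge})$, with a ridge that depends on the frequency being estimated. When $q$ can be estimated accurately enough, $\kappa$ need not be known. Full efficiency under additivity is then compatible with full protection against interactions, unlike for a scalar parameter (Bickel [13]).

Section 2 describes the estimator and states the results. Section 3 works out a logistic example, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Methodology and Asymptotic Properties

### 2.1 Estimation

Fix $l$ and write $\boldsymbol x=(x,z)$, with $x=x_l$ and $z\in[0,1]^{p-1}$. Norms and inner products are those of Lebesgue $L^2$. For a function $\alpha$, let $\bar\alpha=\int\alpha\,dz$ and $\alpha^\circ=\alpha-\bar\alpha$. Thus $\bar m=\mu+m_l$, and $m^\circ-g$ does not depend on $x$. For $\delta,t\ge0$, define

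$$\mathcal A_\delta(t)=\{\alpha\in L^2(dz):(1-\bar\alpha)^2+\delta^{-1}\|\alpha^\circ\|^2\le t^2\},\qquad v_\delta(x,t)=\min_{\alpha\in\mathcal A_\delta(t)}\int\frac{\alpha(z)^2}{q(x,z)}\,dz.\tag{3}$$

For $\delta=0$, the constraint requires $\alpha^\circ=0$. The minimizer is $1$ for $t=0$ and $0$ for $t\ge1$; Lemma 1 gives it in between. By the Cauchy–Schwarz inequality, every $\alpha\in\mathcal A_\delta(t)$ satisfies

$$\langle1-\alpha,\theta\rangle^2\le t^2(\bar\theta^2+\delta\|\theta^\circ\|^2),\qquad\theta\in L^2(dz).\tag{4}$$

So (3) minimizes a variance subject to a bound on the bias of using $\langle\alpha,\theta\rangle$ in place of $\bar\theta$.

We use the classical eigenbasis of the Sobolev seminorm [14]. For each integer $r\ge1$, there are an orthonormal basis $(e_k)\subset W_2^r$ of $L^2[0,1]$ and numbers $0=\nu_1=\dots=\nu_r<\nu_{r+1}\le\cdots$ such that

$$\|h^{(r)}\|^2=\sum_k\nu_k\langle h,e_k\rangle^2\quad(h\in W_2^r),\qquad \nu_k\sim(\pi k)^{2r}.\tag{5}$$

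Split $[0,1]$ into $N$ equal blocks with left endpoints $x_b$. Let $e_{bk}(x)=\sqrt N e_k(N(x-x_b))$ on block $b$, and zero elsewhere.

Divide the sample into parts $I_0,I_1,I_2$, with $|I_0|=|I_2|=n_0=\lceil n/\log n\rceil$. From $I_0$, compute an estimator $\hat q$ of $q$ and a pilot $\tilde m$. The pilot averages the observed responses in each of $\lceil\log n\rceil^p$ equal cubes, is zero in empty cubes, and is clipped to $[-\log n,\log n]$.

Given $(r,N,K,\delta)$, let $\alpha_{bk}$ be the minimizer in (3) for $\hat q(x_b,\cdot)$ and $t=t_k=\{N/(\pi K)\}^r\sqrt{\nu_k}$. Using the augmentation of Robins, Rotnitzky and Zhao [15], put

$$\hat c_{bk}=\iint\tilde m\,e_{bk}\alpha_{bk}\,dx\,dz+\frac1{|I_1|}\sum_{i\in I_1}\frac{R_i\{Y_i-\tilde m(\boldsymbol X_i)\}}{\hat q(\boldsymbol X_i)}\,e_{bk}(X_{il})\,\alpha_{bk}(Z_i).\tag{6}$$

The corresponding *candidate* is the finite sum $\sum_{b,k}\hat c_{bk}e_{bk}$, clipped to $[-\log n,\log n]$ and then centered to have integral zero.

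### 2.2 Variable Selection and Tuning

Take the zero function, together with all candidates for which $r,N\le\log n$ and $K\le n$ are positive integers and $\delta=j/j'$ with integers $0\le j\le\log n$, $1\le j'\le\log n$. Let $\hat m_l$ minimize over this list the criterion

$$\|h\|^2-\frac2{n_0}\sum_{i\in I_2}\frac{R_iY_i\,h(X_{il})}{\hat q(\boldsymbol X_i)}+\lambda_n1\{h\ne0\},\qquad\lambda_n=n^{-\zeta}\log^4n.\tag{7}$$

Here $\zeta$ describes the accuracy of $\hat q$ in Condition (C3). One can take $\zeta=1$ when $f$ is known and $\pi(\cdot)$ is logistic with parameter in a known compact convex set. This is hold-out selection, as in Wegkamp [16], with a small charge for keeping the variable.

### 2.3 Asymptotic Properties

Fix $B>0$. For an integer $r\ge2$, $L>0$ and $\kappa\in[0,\infty]$, let $\mathcal F_l(r,L,\kappa)$ consist of the $B$-Lipschitz functions $m$ with $|m|\le B$ and

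$$\|m_l^{(r)}\|^2\le L,\qquad\|\partial_x^rg\|^2\le\kappa L.$$

The last requirement is dropped when $\kappa=\infty$. Let $c_r=(r+1)(2r+1)/(2r^2)$, so that $c_r\int_0^1(1-u^r)^2du=1$. Pinsker's risk with coefficient $D$ is

$$\mathcal P_n(D)=\min_{K>0}\Big\{\frac L{(\pi K)^{2r}}+\frac{\sigma^2KD}{c_rn}\Big\}=\{(2r+1)L\}^{\frac1{2r+1}}\Big\{\frac{r\sigma^2D}{\pi(r+1)n}\Big\}^{\frac{2r}{2r+1}}.\tag{8}$$

It depends on $D$ and $n$ only through $D/n$, so ratios of coefficients are ratios of sample sizes. With the convention $\infty\cdot0=0$, define

$$D_\delta=c_r\int_0^1\!\!\int_0^1v_\delta(x,u^r)\,dx\,du,\qquad\mathcal D(\kappa)=\inf_{\delta\ge0}(1+\kappa\delta)^{1/(2r)}D_\delta.\tag{9}$$

**Theorem 1.** Under Conditions (C1)–(C2) of the Appendix, for every integer $r\ge2$, $L>0$ and $\kappa\in[0,\infty]$,

$$\inf_{\hat h}\sup_{m\in\mathcal F_l(r,L,\kappa)}\mathbb E\|\hat h-m_l\|^2\ge(1-o(1))\,\mathcal P_n(\mathcal D(\kappa)).$$

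The infimum is over all estimators, including those that know $f$, $\pi(\cdot)$ and $\sigma$. For $\kappa=0$, the supremum may be restricted to additive $m$.

The next theorem shows that the bound is exact, and that neither adaptation nor variable selection changes it.

**Theorem 2.** Under (C1)–(C3), for every integer $r\ge2$ with $2r/(2r+1)<\zeta$, every $L>0$ and every $\kappa\in[0,\infty]$, the estimator (7) satisfies

$$\sup_{m\in\mathcal F_l(r,L,\kappa)}\mathbb E\|\hat m_l-m_l\|^2\le(1+o(1))\,\mathcal P_n(\mathcal D(\kappa)).$$

Along any sequence in this class, $\mathbb P(\hat m_l=0)\to1$ if $m_l=0$, and $\mathbb P(\hat m_l=0)\to0$ if $n^{r/(2r+1)}\|m_l\|\to\infty$.

To describe $\mathcal D$, put

$$D_{\rm mar}=\int\frac{dx}{\bar q(x)},\qquad D_{\rm joint}=\iint\frac{dx\,dz}{q(x,z)},\qquad\kappa^*=\frac1{D_{\rm joint}}\int\frac{\int q^{-2}dz-(\int q^{-1}dz)^2}{\int q^{-1}dz}\,dx.$$

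For uniform covariates, $D_{\rm mar}=\mathbb E\{1/\pi_l(X_l)\}$ and $D_{\rm joint}=\mathbb E\{1/\pi(\boldsymbol X)\}$. Also $D_{\rm joint}=D_0$, the coefficient for plain inverse weighting in (6). We have $\kappa^*>0$, and equivalently $D_{\rm mar}<D_{\rm joint}$, exactly when $q$ depends on $z$.

**Theorem 3.** Under (C1), $\mathcal D(0)=D_{\rm mar}$, and

$$\mathcal D(\kappa)=D_{\rm joint}\quad\text{if and only if}\quad\kappa\ge\kappa^*.$$

If $\kappa^*>0$, then $D_{\rm mar}<\mathcal D(\kappa)<D_{\rm joint}$ for $0<\kappa<\kappa^*$, and $\mathcal D(\kappa)-D_{\rm mar}\asymp\kappa^{1/(2r+1)}$ as $\kappa\downarrow0$.

**Remark 1.** A bound on the interaction thus improves the first-order minimax risk if and only if it lies below $\kappa^*L$. The theorems also apply without missing data, where $q=f$. They then give the exact constant for estimating the centered partial mean under a dependent design.

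### 2.4 Marginal Imputation

Let $\vartheta_1,\dots,\vartheta_p\ge0$ be fixed and sum to one, and let $\mathsf K_h$ be a kernel with bandwidth $h$. Impute each missing estimating function by the $\vartheta$-average of its $p$ one-dimensional kernel smooths. Interchanging two sums shows that the resulting equation is additive spline least squares on the complete cases, with weights

$$w_i=1+\sum_{j=1}^p\vartheta_j\sum_{k=1}^n(1-R_k)\frac{\mathsf K_h(X_{ij}-X_{kj})}{\sum_{k'}R_{k'}\mathsf K_h(X_{k'j}-X_{kj})}.$$

Denote the centered fitted components by $\hat m_l^\vartheta$. Equal $\vartheta_j$ give MI, and a unit vector gives MRI with its index held fixed. Put

$$w(\boldsymbol x)=\sum_j\frac{\vartheta_j}{\pi_j(x_j)},\qquad D_w=\int\frac{\int qw^2\,dz}{(\int qw\,dz)^2}\,dx.$$

By the Cauchy–Schwarz inequality, $D_w\ge D_{\rm mar}$, with equality only when $w$ does not depend on $z$.

**Theorem 4.** Assume (C1), (C2) and (C4).

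(i) The maximal risk of $\hat m_l^\vartheta$ over the additive functions in $\mathcal F_l(r,L,0)$ is at least $(1-o(1))\mathcal P_n(c_rD_w)$.

(ii) Suppose that $qw$ is not constant and $\kappa>0$. Then there are $c>0$ and a polynomial $m\in\bigcap_l\mathcal F_l(r,L,\kappa)$, with every $m_l=0$, for which $\mathbb P(\max_l\|\hat m_l^\vartheta\|>c)\to1$. For MI with uniform covariates, $qw$ is nonconstant whenever $\pi(\cdot)$ is.

In the additive model, the sample-size loss is therefore at least $c_rD_w/D_{\rm mar}$. The factor $c_r$ is the classical cost of using projection without shrinkage. The remaining factor is due to imputation.

**Remark 2.** Theorem 4 concerns the fits before thresholding. Condition (A5) of [1], used there for the thresholded fits, asks for both $n^{r/(2r+1)}\lambda\to\infty$ and $n^{1/2}\lambda\to0$. No sequence satisfies both.

## 3 Numerical Results

Take $p=2$, $l=1$, uniform covariates and $\pi(x,z)=\{1+e^{s(2z-1)}\}^{-1}$ with $s>0$. The response rate is one half for every $s$. Direct integration gives, with $w$ the MI weight,

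$$D_{\rm mar}=2,\qquad D_{\rm joint}=1+\frac{\sinh s}s,\qquad D_w=\frac32+\frac{D_{\rm joint}}4,\qquad\kappa^*=\frac1{D_{\rm joint}^2}\Big(\frac{\sinh2s}{2s}-\frac{\sinh^2s}{s^2}\Big).$$

**Table 1.** Values of these formulas. The last column is the lower bound on the sample-size loss of MI for $r=2$.

| $s$ | $D_{\rm joint}$ | $\kappa^*$ | $D_w$ | $c_2D_w/D_{\rm mar}$ |
|---|---|---|---|---|
| 1 | 2.18 | 0.09 | 2.04 | 1.92 |
| 2 | 2.81 | 0.45 | 2.20 | 2.07 |
| 4 | 7.82 | 2.28 | 3.46 | 3.24 |
| 6 | 34.62 | 4.72 | 10.15 | 9.52 |

The loss of MI grows like $e^s/s$. Moreover, for fixed $r$ and $0<\kappa<\infty$,

$$\mathcal D(\kappa)\asymp e^ss^{-1-1/(2r)}\qquad(s\to\infty).\tag{10}$$

Hence both $\mathcal D(\kappa)/D_{\rm mar}$ and $D_{\rm joint}/\mathcal D(\kappa)$ diverge, and neither endpoint gives even the right order.

For the upper bound in (10), take $\delta=1$ and $\alpha=1\{z\le1-t^2\}$. This gives $v_1(x,t)\le1+e^{s(1-2t^2)}/(2s)$, which we integrate in (9).

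For the lower bound, suppose $\max(1,\delta)t^2\le1/(4s)$. Every $\alpha\in\mathcal A_\delta(t)$ then has $\|1-\alpha\|^2\le1/(4s)$, so $\int_{1-1/s}^1\alpha^2\ge1/(4s)$ and $v_\delta(x,t)\ge e^{s-2}/(4s)$. Thus $D_\delta\ge ce^ss^{-1}\{s\max(1,\delta)\}^{-1/(2r)}$. Since $1+\kappa\delta\ge\min(1,\kappa)\max(1,\delta)$, (10) follows.

## 4 Concluding Remark

Under our conditions, marginal imputation can be improved in efficiency under additivity and in its response to interactions, and both improvements can be made at once. The coefficient $\mathcal D(\kappa)$ marks the exact limit. The lower bound needs only continuity and positivity of $q$, while our attaining estimator also needs an accurate estimate of $q$. We have not determined the constant when $q$ is unknown and rough, or when $p$ grows with $n$.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or on $m$ within its class. The conditions are as follows.

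**(C1)** The dimension $p\ge2$ is fixed, and $f$ and $\pi(\cdot)$ are continuous and strictly positive on $[0,1]^p$.

**(C2)** The error is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $(\boldsymbol X,R)$.

**(C3)** For a known $\zeta\in(0,1]$, a sample of $k$ copies of $(\boldsymbol X,R)$ yields a continuous estimator $\hat q$ with $c\le\hat q\le C$ and $\mathbb E\|\hat q-q\|_\infty^2\le Ck^{-\zeta}$.

**(C4)** The kernel is a symmetric Lipschitz density supported on $[-1,1]$. The bandwidth is nonrandom, with $h\to0$ and $nh^2\to\infty$. The splines have fixed degree at least one and $K$ equally spaced knots, where $K\to\infty$ and $K=O(n^{1/(2r+1)})$.

Condition (C3) holds with $\zeta=1$ if $f$ is known and $\pi(\cdot)$ is logistic with parameter in a known compact convex set. Indeed, the average negative log-likelihood is uniformly strongly convex there with probability $1-O(e^{-ck})$, and its gradient at the true value has second moment $O(1/k)$.

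**Lemma 1.** Let $q$ be a continuous positive function of $z$, let $\delta\ge0$, and put $T\theta=\bar\theta+\delta\theta^\circ$. For $0<t<1$, there is a unique $\tau>0$ such that $\psi=(q+\tau T)^{-1}1$ satisfies $\tau^2\langle\psi,T\psi\rangle=t^2$. Both $\tau$ and $\psi$ are continuous in $(q,\delta,t)$. The function $\psi$ is a positive multiple of $1/(q+\tau\delta)$, and $q\psi$ is the minimizer in (3). If $v$ is the minimum and $\phi=\sqrt\tau\,\psi/t$, then

$$\frac{\bar\phi^2}{1+\int q\phi^2}=\bar\psi=v+t^2(\bar\phi^2+\delta\|\phi^\circ\|^2).\tag{11}$$

With constants depending only on $\min q$ and $\max q$,

$$\bar\psi\le C,\qquad\|\phi^\circ\|^2\le C\bar\phi^2,\qquad\bar\phi^2\ge c(1-t).\tag{12}$$

*Proof.* Let $S=q^{-1/2}Tq^{-1/2}$, and let $\rho$ be its spectral measure at the vector $q^{1/2}$. Since $T1=1$, we have $q^{1/2}\psi=(I+\tau S)^{-1}Sq^{1/2}$ and $\int s\,\rho(ds)=1$. Hence

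$$\tau^2\langle\psi,T\psi\rangle=\int\Big(\frac{\tau s}{1+\tau s}\Big)^2s\,\rho(ds),$$

which increases strictly from $0$ to $1$. The left side is jointly continuous in $(q,\delta,\tau)$. This gives existence, uniqueness and continuity.

The equation $q\psi+\tau T\psi=1$ shows that $(q+\tau\delta)\psi$ is constant. Pairing the equation with $\psi$ and with $1$ gives

$$\bar\psi=\int q\psi^2+t^2/\tau,\qquad 1=\int q\psi+\tau\bar\psi.\tag{13}$$

In particular $\bar\psi>0$, so $\psi>0$.

Since $1-q\psi=\tau T\psi$, the function $q\psi$ belongs to $\mathcal A_\delta(t)$. For any $\alpha\in\mathcal A_\delta(t)$, convexity and (4) give

$$\int\frac{\alpha^2}q-\int q\psi^2\ge2\langle\psi,\alpha-q\psi\rangle\ge2\tau\langle\psi,T\psi\rangle-2t\langle\psi,T\psi\rangle^{1/2}=0.$$

Thus $q\psi$ is optimal and $v=\int q\psi^2$. By (13), $1+\int q\phi^2=\tau\bar\psi/t^2$, and (11) follows.

The first bound in (12) follows from (13), and the second from the form of $\psi$. Finally, $t^2\le\tau\bar\psi\le t$, so (13) gives $\bar\phi^2\ge\bar\psi\ge(1-t)/\max q$. $\square$

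**Lemma 2.** We have $D_{\rm mar}\le D_\delta\le D_0=D_{\rm joint}$, and $D_\delta-D_{\rm mar}\le C\delta^{-1/(2r)}$. If $\kappa^*>0$, then also $D_\delta-D_{\rm mar}\ge c\min(1,\delta^{-1/(2r)})$. In particular, $\mathcal D(0)=D_{\rm mar}$.

*Proof.* Let $t\le1$. The sets $\mathcal A_\delta(t)$ increase with $\delta$, and $v_0=(1-t)^2\int q^{-1}dz$. Every feasible $\alpha$ has $\int\alpha^2/q\ge\bar\alpha^2/\bar q\ge(1-t)^2/\bar q$. This proves the first claim.

Put $t_0=\delta^{-1/2}\max q/\min q$. For $t\ge t_0$, the function $(1-t+t_0)q/\bar q$ is feasible, so $v_\delta\le\{(1-t)^2+2t_0\}/\bar q$. The range $u^r<t_0$ contributes at most $Ct_0^{1/r}$ to $D_\delta$. This proves the second claim.

If $t\le\epsilon\min(1,\delta^{-1/2})$, every feasible $\alpha$ has $\|1-\alpha\|\le\epsilon$. Hence $\int v_\delta\,dx\ge D_{\rm joint}-C\epsilon$. When $\kappa^*>0$, this exceeds $D_{\rm mar}+c$ for a small fixed $\epsilon$. Integrating over this range of $u$, and using the first lower bound elsewhere, proves the third claim. $\square$

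For a map $\phi:[0,1]\times(0,1)\to L^2(dz)$, define the following integrals over $(x,u)$:

$$J(\phi)=\iint\frac{\bar\phi^2}{1+\int q\phi^2dz},\qquad E_1(\phi)=\iint u^{2r}\bar\phi^2,\qquad E_2(\phi)=\iint u^{2r}\|\phi^\circ\|^2.$$

Define the real number $K=K_n(\phi)$ by

$$\sigma^2\pi^{2r}K^{2r+1}E_1(\phi)=nL.\tag{14}$$

**Lemma 3.** For every $\kappa\in[0,\infty]$, there is a continuous $\phi$ with $J,E_1,E_2$ finite, $E_1>0$, $E_2\le\kappa E_1$, and

$$\sigma^2KJ(\phi)/n\ge\mathcal P_n(\mathcal D(\kappa)).\tag{15}$$

The left side is at least $\mathcal P_n(D_{\rm joint})$ if $\kappa\ge\kappa^*$, and is strictly smaller than $\mathcal P_n(D_{\rm joint})$ if $0<\kappa<\kappa^*$.

*Proof.* Let $\phi_\delta(x,u)$ be given by Lemma 1 for $q(x,\cdot)$ and $t=u^r$. By (11) and (12), the integrands of $E_1(\phi_\delta)$ and $E_2(\phi_\delta)$ are bounded uniformly in $\delta$. Both integrals are therefore continuous on $[0,\infty)$. Also $E_1\ge c$ and $\delta E_2\le C$, so $E_2/E_1\to0$ as $\delta\to\infty$.

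At $\delta=0$, we have $\psi=(1-t)/q$ and $\tau\bar\psi=t$. The two integrands become

$$t(1-t)\int q^{-1}dz\qquad\text{and}\qquad t(1-t)\frac{\|(q^{-1})^\circ\|^2}{\int q^{-1}dz},$$

so $E_2/E_1=\kappa^*$.

If $\kappa\ge\kappa^*$, take $\delta=0$. If $0<\kappa<\kappa^*$, take $\delta>0$ with $E_2/E_1=\kappa$. In both cases, (11) and (14) give

$$\frac{\sigma^2KJ(\phi_\delta)}n=\frac{\sigma^2KD_\delta}{c_rn}+\frac{L(1+\kappa\delta)}{(\pi K)^{2r}}\ge\mathcal P_n\big((1+\kappa\delta)^{1/(2r)}D_\delta\big).$$

This proves (15) in these cases, and the claim for $\kappa\ge\kappa^*$. If $\kappa=0$, take $\phi=\{(1-t)/(t\bar q)\}^{1/2}$, which does not depend on $z$. Then $E_2=0$ and $J=D_{\rm mar}/c_r+E_1$, and the same calculation applies.

Finally, let $0<\kappa<\kappa^*$ and $\phi=\phi_\delta$. At each $(x,u)$,

$$\frac{\bar\phi^2}{1+\int q\phi^2}=\min_\alpha\Big\{\int\frac{\alpha^2}q+\langle1-\alpha,\phi\rangle^2\Big\}.$$

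The unique minimizer is a positive multiple of $q\phi$, hence of $q/(q+\tau\delta)$. It is nonconstant in $z$ for a set of $x$ of positive measure. For any $K'>0$, substitute the constant $\alpha=\{1-(uK/K')^r\}_+$ and integrate. This yields

$$\frac{\sigma^2KJ(\phi)}n<\frac{\sigma^2K'D_{\rm joint}}{c_rn}+\frac L{(\pi K')^{2r}}.$$

Choosing the minimizing $K'$ finishes the proof. $\square$

**Proof of Theorem 1.** The localization follows [4, 7]. The additional feature is that each frequency receives its own direction in $L^2(dz)$, supplied by Lemma 3.

*The prior.* Take $\phi$ from Lemma 3 and $K\asymp n^{1/(2r+1)}$ from (14). Fix a small $\epsilon>0$. Set $\phi$ to zero near $u=0$ and $u=1$, multiply it by a constant slightly below one, and approximate it by a step function. This gives a map $\phi'$ that is constant on the cells of an $N\times N$ grid, whose values are polynomials in $z$, and for which

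$$J(\phi')\ge J(\phi)-\epsilon,\qquad E_1(\phi')<E_1(\phi),\qquad E_2(\phi')<\kappa E_1(\phi).$$

For $\kappa=0$, replace the last inequality by the requirement that $\phi'$ not depend on $z$. Refine the grid so that $q(x,z)\le(1+\epsilon)q(x',z)$ whenever $x,x'$ lie in the same block. The integer $N$ now stays fixed.

Let $s_{bk}(x)=\sqrt{2N}\sin\{\pi kN(x-x_b)\}$ on block $b$, and zero elsewhere. Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes near all block endpoints and has $N\int(1-\chi)\le\epsilon$ on each block. Let $\phi_{bk}$ be the value of $\phi'$ on block $b$ at $u=Nk/K$, and put

$$F=\frac\sigma{\sqrt n}\sum_{b=1}^N\sum_{1\le k<K/N}\xi_{bk}\,s_{bk}(x)\,\phi_{bk}(z),\qquad m_\xi=\chi F.$$

The $\xi_{bk}$ are independent, with a smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating and rescaling the normal density.

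*Membership of the class.* The supremum norm and Lipschitz constant of $m_\xi$ are $O(K^2/\sqrt n)=o(1)$, because $r\ge2$. With derivatives taken within blocks,

$$\|\partial_x^j\bar F\|^2=\frac{\sigma^2}n\sum_{b,k}\xi_{bk}^2\,\bar\phi_{bk}^2(\pi Nk)^{2j}.$$

For $j<r$, this is $O(K^{-2})$. For $j=r$, it is a sum of $O(K)$ independent terms of size $O(1/K)$, and its mean tends to $LE_1(\phi')/E_1(\phi)<L$. Leibniz's rule gives $\|\partial_x^r\bar m_\xi\|\le\|\partial_x^r\bar F\|+O(1/K)$.

The same argument applies to $m_\xi^\circ$, with $\|\phi_{bk}^\circ\|^2$ and $E_2(\phi')$. Hoeffding's inequality therefore gives $\mathbb P\{m_\xi\notin\mathcal F_l(r,L,\kappa)\}\le Ce^{-cK}$. When $\kappa=0$, $m_\xi$ depends on $x$ alone and is additive.

*The Bayes risk.* We may assume $\|\hat h\|\le B$. The maximal risk is then at least the Bayes risk minus $Ce^{-cK}$. Bessel's inequality gives $\mathbb E(\int m_\xi)^2\le C/n$, which is negligible compared with $K/n$. So we may use $\bar m_\xi$ as the target in place of its centered version.

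We apply the van Trees inequality [17]. For an affine function of a scalar parameter, with slope $a$, it bounds the Bayes squared error below by $a^2$ divided by the sum of the data and prior Fisher informations.

Condition on all coefficients except $\xi_{bk}$. The functional $\langle\bar m_\xi,s_{bk}\rangle$ has slope of absolute value at least $(1-2\epsilon)\sigma n^{-1/2}|\bar\phi_{bk}|$. The law of $(\boldsymbol X,R)$ does not involve $\xi$, so the information in the sample is

$$\iint q\chi^2s_{bk}^2\phi_{bk}^2\le(1+\epsilon)\int q(x,z)\phi_{bk}(z)^2dz$$

for every $x$ in block $b$. Summing over $(b,k)$ by Bessel's inequality gives

$$\mathbb E\|\hat h-\bar m_\xi\|^2\ge\frac{(1-2\epsilon)^2}{1+\epsilon}\,\frac{\sigma^2K}n\,\{J(\phi')+o(1)\}.$$

Since $\epsilon$ is arbitrary, the minimax risk is at least

$$(1-o(1))\,\sigma^2KJ(\phi)/n.\tag{16}$$

Now apply (15). $\square$

**Proof of Theorem 2.** Put $d_n=\|\hat q-q\|_\infty$. With probability $1-O(1/n)$, every pilot cube contains at least $cn/\log^{p+1}n$ respondents. The Lipschitz bound and the clipping then give $\mathbb E\|\tilde m-m\|_\infty^2\to0$, uniformly over the class.

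*One candidate.* Use the true $r$, a fixed $N$, a fixed rational $\delta$ with $\kappa\delta<\infty$, and $K\asymp n^{1/(2r+1)}$. Given $I_0$, the mean of (6) is

$$\iint(m+\Delta)\,e_{bk}\alpha_{bk},\qquad\Delta=(q/\hat q-1)(m-\tilde m).$$

Since $\alpha=1$ is always feasible in (3), $\|\alpha_{bk}\|\le C$. By Parseval's identity, the squared norm of the bias caused by $\Delta$ is at most $C\|\Delta\|^2\le Cd_n^2\log^2n$. Its expectation is $o(n^{-2r/(2r+1)})$.

Let $\theta_{bk}(z)=\int m(x,z)e_{bk}(x)\,dx$. By (4), and by (5) applied on each block, the remaining squared bias for $\bar m$ is

$$\sum_{b,k}\langle1-\alpha_{bk},\theta_{bk}\rangle^2\le\sum_{b,k}t_k^2(\bar\theta_{bk}^2+\delta\|\theta_{bk}^\circ\|^2)\le\frac{L(1+\kappa\delta)}{(\pi K)^{2r}}.$$

Let $\epsilon_N$ be the modulus of continuity of $q$ at $1/N$. The feasible set in (3) does not depend on $q$. Hence, for every $x$ in block $b$,

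$$\operatorname{Var}(\hat c_{bk}\mid I_0)\le\frac{\sigma^2+\|\tilde m-m\|_\infty^2}{|I_1|}\,\{1+C(d_n+\epsilon_N)\}\,v_\delta(x,t_k).$$

The function $v_\delta(x,\cdot)$ is bounded, nonincreasing and zero on $[1,\infty)$. So (5) gives $\sum_kv_\delta(x,t_k)=(K/N)\int_0^1v_\delta(x,u^r)\,du+o(K)$. For large $n$, clipping and centering do not increase the error. The risk of the candidate for $m_l$ is therefore at most

$$(1+C\epsilon_N+o(1))\Big\{\frac{L(1+\kappa\delta)}{(\pi K)^{2r}}+\frac{\sigma^2KD_\delta}{c_rn}\Big\}.\tag{17}$$

Since $D_\delta$ is nonincreasing, rational $\delta$ suffice in (9). Choosing $N$, $\delta$ and $K$ makes (17) at most $(1+\epsilon)\mathcal P_n(\mathcal D(\kappa))$, for any given $\epsilon>0$ and all large $n$. This candidate eventually belongs to the list.

*Selection.* Condition on $I_0$ and $I_1$. For centered $h$, put

$$\ell(h)=\frac1{n_0}\sum_{i\in I_2}\frac{R_iY_ih(X_{il})}{\hat q(\boldsymbol X_i)}-\langle m_l,h\rangle.$$

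Its mean is at most $Cd_n\|h\|$ in absolute value. If $h$ is a difference of two members of the list, the $k$th absolute moment of each summand is at most $k!\,C^k\|h\|^2(\log n)^{k-2}$ for $k\ge2$. There are at most $n^4$ such differences for large $n$. By Bernstein's inequality, with probability at least $1-n^{-2}$ they all satisfy

$$|\ell(h)|\le\|h\|\sqrt{\Xi_n}+\Xi_n,\qquad\Xi_n=C(d_n^2+n^{-1}\log^3n).$$

On this event, comparing values of (7) shows that, for every $h$ in the list and $0<\epsilon<1$,

$$(1-\epsilon)\|\hat m_l-m_l\|^2+\lambda_n1\{\hat m_l\ne0\}\le(1+\epsilon)\|h-m_l\|^2+\lambda_n1\{h\ne0\}+C\Xi_n/\epsilon.\tag{18}$$

Off this event, the loss is $O(\log^2n)$. Since $\mathbb E\Xi_n=o(\lambda_n)$ and $\lambda_n=o(n^{-2r/(2r+1)})$, (17) and (18) prove the risk bound.

If $m_l=0$, take $h=0$ and $\epsilon=1/2$ in (18). This gives $\mathbb P(\hat m_l\ne0)\le C\mathbb E\Xi_n/\lambda_n+n^{-2}\to0$. The last assertion follows from $\|m_l\|^2\,\mathbb P(\hat m_l=0)\le\mathbb E\|\hat m_l-m_l\|^2$. $\square$

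**Proof of Theorem 3.** Lemma 2 gives $\mathcal D(0)=D_{\rm mar}$ and $\mathcal D(\kappa)\le D_{\rm joint}$. For $0<\kappa<\kappa^*$, Lemma 3 makes the latter inequality strict.

For $\kappa\ge\kappa^*$, Lemma 3 and (16) bound the minimax risk with Gaussian errors below by $(1-o(1))\mathcal P_n(D_{\rm joint})$. Theorem 2, with $\hat q=q$, bounds it above by $(1+o(1))\mathcal P_n(\mathcal D(\kappa))$. Hence $\mathcal D(\kappa)=D_{\rm joint}$.

Now let $\kappa^*>0$, $0<\kappa\le1$ and $\delta_0=\kappa^{-2r/(2r+1)}$. Taking $\delta=\delta_0$ in (9) and using Lemma 2 gives $\mathcal D(\kappa)-D_{\rm mar}\le C\kappa^{1/(2r+1)}$. Conversely,

$$(1+\kappa\delta)^{1/(2r)}D_\delta-D_{\rm mar}\ge D_{\rm mar}\{(1+\kappa\delta)^{1/(2r)}-1\}+(D_\delta-D_{\rm mar}).$$

The first term is at least $c\kappa^{1/(2r+1)}$ when $\delta\ge\delta_0$, and so is the second when $\delta<\delta_0$. Since $\mathcal D$ is nondecreasing, it exceeds $D_{\rm mar}$ for every $\kappa>0$. $\square$

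**Proof of Theorem 4.** Under (C4), the one-dimensional kernel averages of $R$ and $1-R$ differ from their means by $o_p(1)$, uniformly. The means for $R$ are bounded below. Consequently $1\le w_i\le C$ with probability tending to one, and $w_i-w(\boldsymbol X_i)=o_p(1)$ uniformly over $\boldsymbol X_i\in[2h,1-2h]^p$. In particular,

$$n^{-1}\sum_iR_i|w_i-w(\boldsymbol X_i)|=o_p(1).\tag{19}$$

(i) Let $\mathcal S$ be the univariate spline space. Take an orthonormal basis $\mathbf b$ of the additive space whose $l$th block spans $\mathcal S$ and whose other blocks are centered. Then $|\mathbf b|^2\le CK$. For $j=1,2$, put

$$\hat A_j=n^{-1}\sum_iR_iw_i^j\,\mathbf b(\boldsymbol X_i)\mathbf b(\boldsymbol X_i)^\top,\qquad A_j=\int qw^j\,\mathbf b\mathbf b^\top.$$

The conditional covariance of the fitted coefficients is $\sigma^2n^{-1}\hat A_1^{-1}\hat A_2\hat A_1^{-1}$.

An empirical Gram matrix with a fixed bounded weight function has mean squared Frobenius error $O(K^2/n)=o(1)$. Comparison with the unweighted matrix shows that the eigenvalues of $\hat A_j$ lie in $[c,C]$ with probability tending to one. By (19), replacing $w_i$ by $w(\boldsymbol X_i)$ changes $\hat A_j$ by a matrix of bounded operator norm and trace norm $o_p(K)$. Hence $\|\hat A_j-A_j\|_F=o_p(\sqrt K)$.

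The off-diagonal blocks of $A_j$ have bounded Frobenius norm, by Bessel's inequality. The trace of the $l$th block of $\hat A_1^{-1}\hat A_2\hat A_1^{-1}$ is therefore $\operatorname{tr}(M_1^{-1}M_2M_1^{-1})+o_p(K)$. Here $M_j$ acts on $\mathcal S$ by multiplication by $a_j=\int qw^jdz$, followed by projection onto $\mathcal S$.

Choose a point $y_k$ in the support of the $k$th B-spline. By continuity of $a_j$ and $L^2$ stability of B-splines [18], $M_j$ differs by $o(1)$ in operator norm from the map that multiplies the $k$th B-spline by $a_j(y_k)$. Thus

$$\operatorname{tr}(M_1^{-1}M_2M_1^{-1})=\sum_k\frac{a_2(y_k)}{a_1(y_k)^2}+o(K)=KD_w+o(K).$$

Centering changes the trace by $O_p(1)$. So the integrated conditional variance of $\hat m_l^\vartheta$ is $(1+o_p(1))\sigma^2KD_w/n$.

Let $d=\dim\mathcal S$. Choose $h_K\perp\mathcal S$ in the span of $e_1,\dots,e_{d+1}$, with $\|h_K\|^2=L/\nu_{d+1}\sim L(\pi K)^{-2r}$. Then $\int h_K=0$ and $\|h_K^{(r)}\|^2\le L$. Since $W_2^r$ embeds compactly in $C^1$ and $\|h_K\|\to0$, the function $m(\boldsymbol x)=h_K(x_l)$ belongs to the class for large $n$. Its loss is $\|h_K\|^2+\|\hat m_l^\vartheta\|^2$. The variance calculation and (8) prove (i).

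(ii) Put $\gamma_j=\int qwx_j/\int qw$. Suppose that $qw\,(x_j-\gamma_j)$ is additive. It vanishes on $x_j=\gamma_j$, so it depends on $x_j$ alone, and by continuity so does $qw$. As $qw$ is nonconstant, this cannot hold for both $j=1$ and $j=2$.

For one of these $j$, there is therefore a polynomial $g$, orthogonal to all additive functions, with $\int qw\,(x_j-\gamma_j)g\ne0$. Scale $g$ to lie in every $\mathcal F_l(r,L,\kappa)$, and take $m=g$.

Let $\hat\gamma_j$ be the weighted mean of $X_{ij}$ over the respondents. The normal equations give

$$\frac1n\sum_iR_iw_i(X_{ij}-\hat\gamma_j)Y_i=\frac1n\sum_iR_iw_i(X_{ij}-\hat\gamma_j)\sum_l\hat m_l^\vartheta(X_{il}).$$

By (19), the left side converges in probability to a nonzero number. By the eigenvalue bound, the right side is at most $C\max_l\|\hat m_l^\vartheta\|$ in absolute value, with probability tending to one. This proves the first claim.

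For MI with $f=1$, we have $\int qw=1$. If $qw$ is constant, then $w=1/\pi(\cdot)$, and so $p^{-1}\sum_j\mathbb E\{1/\pi_j(X_j)\}=\mathbb E\{1/\pi(\boldsymbol X)\}$. Equality must then hold in Jensen's inequality for every $j$. Thus $\pi(\cdot)$ is a function of $x_j$ alone for every $j$, and is constant. $\square$
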